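# Expectation-Constrained Equilibria: One Budget Is Easy, Two Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of budgets governs the complexity of correlated equilibria in Markov games with expected-cost constraints. We give (1) an algorithm polynomial in the game size and $\log(1/\epsilon)$ for one budget, (2) a fully polynomial approximation scheme for any fixed number of budgets, which also handles chance constraints, and (3) hardness results showing that neither can be extended. With two players and one budget each, high-precision equilibria are PPAD-hard, even when the game lasts one step and each player's cost depends only on its own action. If costs may depend on both actions, the same holds for coarse correlated equilibria of zero-sum games. Earlier hardness results needed a growing number of constraints that couple the players. Our algorithms need no Slater condition.

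## 1 Introduction

Agents in multi-agent reinforcement learning (MARL) often face limits on money, energy, or risk, and the standard model bounds each of these in expectation. For one agent, an optimal constrained policy is the solution of a linear program (LP) [2]. For many unconstrained agents, a correlated equilibrium comes from a sequence of LPs. The combination is much less understood. McMahan [16] solved games whose budgets must hold on every trajectory, and noted that the expectation-constrained case had no known efficient algorithm.

Concretely, we study a Markov game with $K$ cost functions and budgets $B\in\mathbb R^K$. A joint policy is feasible if $\mathbb E[\sum_h c_h]\le B$. It is an *expectation-constrained equilibrium* (ECE) if, in addition, no player profits from a deviation that respects the budgets it answers for. Applications usually have few budgets, often one per player. We therefore ask:

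> How many budgets can a Markov game have before computing an ECE becomes intractable?

Two obstacles stand out. First, an expected budget ties all trajectories together, so no stage game can decide alone which actions are affordable. Second, the set of equilibria is not convex, even in one-step games [5].

**Past Work.** The closest results concern normal-form games. Bernasconi et al. [5] gave an approximation scheme for a fixed number of constraints, assuming strict feasibility, by searching a grid of Lagrange multipliers. Their programs have a variable for each pure strategy profile, so they are exponentially large for Markov games. They also gave an exact algorithm for the case where the set of feasible deviations does not depend on the recommended distribution. With costs that depend only on a player's own action, this covers coarse correlated equilibria (CCE). It does not cover correlated equilibria (CE), because the cost of swapping two actions depends on how often each is recommended.

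Later, Bernasconi et al. [6] proved that finding a constrained CE or CCE is PPAD-complete. Their reduction uses a growing number of constraints, each of which ties one player to another. This leaves open whether few budgets, uncoupled budgets, or shared budgets admit polynomial-time algorithms.

**Our Contributions.** We answer all three questions for CE. The following table holds both when each budget has one owner and when all budgets are shared.

| Budgets | Time $\mathrm{poly}(\lvert G\rvert,\log(1/\epsilon))$ | Time $\mathrm{poly}(\lvert G\rvert,1/\epsilon)$ |
|---|---|---|
| $K=1$ | Yes (Theorem 1) | Yes |
| Fixed $K\ge2$ | PPAD-hard (Theorem 3) | Yes (Theorem 2) |
| Unbounded $K$ | PPAD-hard | PPAD-hard (Theorem 4) |

The algorithms apply to tabular Markov games with any number of players. The lower bounds hold for two players, one step, and uncoupled costs. We also show that two coupled budgets make CCE hard in zero-sum games.

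Our starting point is the reduction of [16]: fold the constraint into the stage payoffs, then solve one LP per stage by backward induction. There the penalty is $-\infty$. Here it is a finite price per budget, and the problem becomes a $K$-dimensional fixed-point search over prices. Bisection solves the search when $K=1$, and a grid solves it for fixed $K$. Our lower bounds reverse this reduction. A player's price is a single number that the correlation device cannot randomize, and we use this to encode any two-dimensional Brouwer problem in two prices.

### 1.1 Related Work

**Constrained MARL.** Altman and Shwartz [3] proved the existence of constrained Nash equilibria under a strong Slater condition. Existence of constrained CE is studied in [8] for normal-form games and in [19] for Markov games. Chen et al. [10] give a primal-dual method with regret-type guarantees. Mixing two policies at a critical price is a classical single-agent technique [7].

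**Low-Rank Games.** Our table resembles the hierarchy for Nash equilibria of bimatrix games. Rank one is polynomial [1], fixed rank has an approximation scheme [14], and rank three is PPAD-hard [17]. From Mehta [17] we borrow the idea of evaluating a circuit with a parametric LP. Those lower bounds do not apply to CE, which are easy at every rank. We credit other ingredients where they are used.

## 2 Equilibria

**Constrained Markov Games.** A game $G$ has $n$ players, states $\mathcal S$, joint actions $\mathcal A=\prod_i\mathcal A_i$, horizon $H$, and initial state $s_1$. At time $h$, playing $a$ in state $s$ gives player $i$ reward $r_{i,h}(s,a)\in[0,1]$. It also produces a cost vector, drawn from a finitely supported distribution on $[-1,1]^K$ with mean $c_h(s,a)$. The next state is drawn from $P_h(s,a)$. The budgets are $B\in[-H,H]^K$. All data are rational and listed explicitly, with total size $|G|$.

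**Interaction Protocol.** A joint policy $\pi$ may first draw a public seed. At each step it draws a joint recommendation based on the seed and the history, and each player sees its own component. A *deviation* $\phi$ of player $i$ chooses an action using the seed, everything that happened at earlier steps, and $i$'s current recommendation. It is *coarse* if it ignores the seed and all recommendations.

We write $\phi\circ\pi$ for the resulting play. We let $V_i^\pi$ be $i$'s expected total reward and $J^\pi\in\mathbb R^K$ the expected total cost.

**Budgets.** Player $i$ answers for a set $I_i\subseteq[K]$. Budgets are *owned* if the sets $I_i$ partition $[K]$, and *shared* if every $I_i=[K]$. In a one-step game, owned budgets are *uncoupled* if each cost depends only on its owner's action.

**Definition 1 (Expectation-Constrained Equilibria).** A joint policy $\pi$ is an *$\epsilon$-ECE* if (1) $J^\pi\le B+\epsilon$, and (2) for every player $i$ and deviation $\phi$,
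$$J_k^{\phi\circ\pi}>B_k+\epsilon\ \text{ for some }k\in I_i\qquad\text{OR}\qquad V_i^{\phi\circ\pi}\le V_i^\pi+\epsilon. \tag{ECE}$$
It is a *coarse $\epsilon$-ECE* if (2) is required only for coarse deviations.

This extends the approximation notion of [6] to Markov games. Every ECE is a coarse ECE. Uncoupled budgets give the same equilibria whether they are treated as owned or shared, since no deviation changes another player's cost.

**Assumption 1 (Safety).** With shared budgets, some joint policy has $J^\pi\le B$. With owned budgets, against every joint policy, each player $i$ has a deviation that meets $B_k$ for all $k\in I_i$.

We make this assumption throughout, and all our hard instances satisfy it. The owned version is the promise used in [6].

**Remark 1 (Exact Feasibility).** If Assumption 1 holds for $B-\epsilon$, we may run our algorithms on those budgets. The output then meets $B$ exactly, and no deviation that meets $B$ gains more than $\epsilon$.

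## 3 Feasibility

Given prices $\lambda\in\mathbb R^K_{\ge0}$, player $i$'s *priced value* is $V_i^\pi-\sum_{k\in I_i}\lambda_kJ_k^\pi$. We want an equilibrium of the priced game that does not overspend when prices are high.

With owned budgets, this is automatic, since an overspending player would switch to its safe deviation. With shared budgets, the players may be stuck at an expensive joint action that none of them can improve alone. We show that a cheap equilibrium exists as well.

Call $\sigma\in\Delta(\mathcal A)$ a *$\delta$-CE* of a matrix game $u$ if
$$\mathbb E_{a\sim\sigma}[u_i(\phi(a_i),a_{-i})-u_i(a)]\le\delta\qquad\text{for all } i \text{ and }\phi:\mathcal A_i\to\mathcal A_i .$$
With one auxiliary variable for the best gain at each recommendation, these conditions form a polynomial-size LP.

**Lemma 1 (Cheap Equilibria).** Let $u_i=v_i-\psi$, where $v_i:\mathcal A\to[0,H]$ and $\psi:\mathcal A\to\mathbb R$ is common to all players. For every $\delta>0$, some $\delta$-CE $\sigma$ satisfies $\mathbb E_\sigma[\psi]\le\min_a\psi(a)+nH^2/\delta$.

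The error term does not depend on the scale of $\psi$, so it stays fixed as prices grow. As in [13, 18], the proof reads dual variables as a Markov chain. We start that chain at the cheapest action and stop it at a random time.

**Parameters.** Let $1/\epsilon$ be a positive integer, and set
$$\delta=\frac{\epsilon}{4H},\qquad \ell=\frac{\epsilon}{4HK},\qquad \Gamma=\frac{3nH^3}{\delta}.$$
Let $\Lambda$ be the least multiple of $\ell$ exceeding $(\Gamma+1)/\epsilon$. The *price grid* is $\mathcal L=\{0,\ell,\dots,\Lambda\}^K$.

> **Algorithm 1 (Priced Solver).** Input: $\lambda\in\mathcal L$.
>
> Set $V_{i,H+1}=0$ and $J_{H+1}=0$. For $h=H,\dots,1$ and each state $s$:
> 1. Let $Q_i(a)=r_{i,h}(s,a)+\sum_{s'}P_h(s'\mid s,a)V_{i,h+1}(s')$.
> 2. Let $D(a)=c_h(s,a)+\sum_{s'}P_h(s'\mid s,a)J_{h+1}(s')$.
> 3. Minimize $\mathbb E_\sigma[\lambda\cdot D]$ over the $\delta$-CE of the game $u_i=Q_i-\sum_{k\in I_i}\lambda_kD_k$.
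> 4. Round $\sigma$ to a distribution $\pi_h(s)$ on a fixed dyadic grid, with $\ell_1$ error at most $\delta/(2H(1+K\Lambda))$.
> 5. Set $V_{i,h}(s)=\mathbb E_{\pi_h(s)}[Q_i]$ and $J_h(s)=\mathbb E_{\pi_h(s)}[D]$.
>
> Return the Markovian policy $\pi^\lambda=\pi$.

**Lemma 2 (Priced Solver).** Algorithm 1 runs in time $\mathrm{poly}(|G|,\log(1/\epsilon))$. Moreover:

1. no deviation from $\pi^\lambda$ raises a player's priced value by more than $\epsilon/2$;
2. $\lambda\cdot(J^{\pi^\lambda}-B)\le\Gamma$.

## 4 Reduction

It remains to find prices at which every budget is respected and every budget with a positive price is exhausted. Spending can jump as prices change, so we mix the policies of neighboring prices. Let $e(\lambda)=J^{\pi^\lambda}-(B+\epsilon)$ denote the excess spending.

**Definition 2 (Clearing Mixture).** A *clearing mixture* at $\lambda\in\mathcal L$ is a distribution $p$ on $\{\lambda'\in\mathcal L:\|\lambda'-\lambda\|_\infty\le\ell\}$ whose mean excess $\bar e=\mathbb E_p[e(\lambda')]$ satisfies
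$$\bar e\le0,\qquad\text{and}\qquad \bar e_k=0\ \text{ whenever }\lambda_k>0. \tag{CLR}$$
Its policy draws $\lambda'\sim p$ as the public seed and then follows $\pi^{\lambda'}$.

**Lemma 3 (Reduction).** A clearing mixture exists, and the policy of any clearing mixture is an $\epsilon$-ECE.

## 5 Computation

With one budget, a clearing mixture comes from a sign change of $e$.

> **Algorithm 2 (Bisection).**
> 1. If $e(0)\le0$, return $\pi^0$.
> 2. Bisect $\mathcal L$ to find $\lambda$ with $e(\lambda)>0\ge e(\lambda+\ell)$.
> 3. Return the mixture of $\pi^\lambda$ and $\pi^{\lambda+\ell}$ with zero mean excess.

**Theorem 1 (One Budget).** If $K=1$, Algorithm 2 computes an $\epsilon$-ECE in time $\mathrm{poly}(|G|,\log(1/\epsilon))$.

With more budgets, we test the linear system (CLR) at every grid point.

**Theorem 2 (Few Budgets).** An $\epsilon$-ECE can be computed in time $\mathrm{poly}(|G|)\cdot(2nKH/\epsilon)^{O(K)}$.

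**Chance Constraints.** Let $E_k(\tau)$ be the event that the $k$th cumulative cost exceeds $\tau$ at some time. A chance constraint requires $\mathbb P[E_k(\tau_k)]\le B_k$. The rounded cost augmentation of [16] turns it into an expectation constraint.

**Corollary 1 (Chance Constraints).** Suppose $K$ is fixed and Assumption 1 holds for the chance constraints. In time $\mathrm{poly}(|G|,1/\epsilon)$ we can compute a policy with $\mathbb P[E_k(\tau_k+\epsilon)]\le B_k+\epsilon$ for all $k$. No deviation that obeys the deviator's original chance constraints gains more than $\epsilon$.

## 6 Hardness

We now show that the fixed-point search cannot be avoided. All games in this section have two players, one state, and $H=1$.

A *linear circuit* is built from rational constants, addition, multiplication by constants, and $\max$. Mehta [17] proved that it is PPAD-hard to find a fixed point of a linear circuit $F:[0,1]^2\to[0,1]^2$.

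The same holds for finding $x$ with $\|F(x)-x\|_\infty\le\eta$, where $\eta$ is given in binary. To see this, fix the branch that each $\max$ gate takes at $x$, and minimize the residual over the resulting cell. This is an LP, and for a suitable $\eta=2^{-\mathrm{poly}}$ its optimum must be zero (cf. [11]).

**Evaluating a Circuit.** Our main gadget is a zero-sum game between an *evaluator*, who proposes values for the gates, and a *checker*, who challenges them. The inputs of the circuit are the two players' prices.

**Lemma 4 (Evaluator).** Given a linear circuit $f:[0,1]^2\to\mathbb R$ and a rational $\eta>0$, we can construct in polynomial time:

- a polytope $Z$, listed by its vertices, and a finite set $Y$;
- a payoff $\Phi(w,y)$ that is affine in $w\in Z$;
- affine maps $t:Z\to[0,1]$ and $O:Z\to\mathbb R$, a map $\chi:Y\to\{0,1\}$, and a rational $\kappa>0$.

These have the following property. For any $\alpha,\beta\ge0$, let
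$$\Psi(w,y)=\Phi(w,y)-\tfrac{\alpha}{8}t(w)+\tfrac{\beta}{8}\chi(y),\qquad \bar\Psi(w)=\max_{y\in Y}\Psi(w,y).$$
Then every $w\in Z$ satisfies
$$\big|O(w)-f(\min\{\alpha,1\},\min\{\beta,1\})\big|\le\eta+\big(\bar\Psi(w)-\min_Z\bar\Psi\big)/\kappa .$$

Each price multiplies a function of one player's action, so it can arise from an uncoupled cost.

**Removing Correlation.** In a CE of a zero-sum game, the opponent's play conditioned on any recommendation is an optimal strategy [12]. The checker therefore faces the correct output whatever it is told to play. We make player $k$ the checker of a gadget computing $F_k$, and let it spend one unit of budget to collect that gadget's output. It wants to spend exactly when $F_k$ exceeds its price. A budget of $1/2$ then forces the price to equal $F_k$.

**Theorem 3 (Two Budgets).** Consider two-player one-step games in which each player owns one budget, and let $\epsilon$ be given in binary.

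1. Computing an $\epsilon$-ECE is PPAD-hard even if the budgets are uncoupled. Hence it is also PPAD-hard with two shared budgets.
2. If costs may depend on both actions, computing a coarse $\epsilon$-ECE is PPAD-hard even if the game is zero-sum.

The coupling in part 2 is necessary, because coarse equilibria with uncoupled budgets are tractable [5]. High precision is also necessary, by Theorem 2.

With many budgets, inverse-polynomial precision is already hard. The reduction in [6] uses constraints to make one player copy another. We instead make a player copy itself, inside an imitation game [15].

**Theorem 4 (Many Budgets).** If $K$ is part of the input, computing an $\epsilon$-ECE of a two-player one-step game is PPAD-hard for $\epsilon=1/\mathrm{poly}(|G|)$. This holds for uncoupled budgets, and hence for shared budgets.

**Remark 2 (Learning).** Without budgets, efficient no-swap-regret learners reach an $\epsilon$-CE in polynomially many rounds. By Theorem 4, no efficient learning dynamics can do the same for ECE, even when each learner's costs depend only on its own actions, unless PPAD has randomized polynomial-time algorithms.

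## 7 Conclusion

We reduced expectation-constrained Markov games to a fixed-point problem with one dimension per budget, and showed that this problem captures their difficulty. One budget is tractable to high precision. Any larger fixed number admits an approximation scheme but is PPAD-hard to high precision. An unbounded number rules out a fully polynomial scheme unless PPAD is tractable. For correlated equilibria, none of the lower bounds needs constraints that couple the players. Our lower bounds for shared budgets concern correlated equilibria only, and we make no hardness claim for their coarse counterpart.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Consider the LP that minimizes $\mathbb E_\sigma[\psi]$ over $\delta$-CE. It is feasible because a CE exists. Give the constraint for $(i,\phi)$ a multiplier $y_{i,\phi}\ge0$, and define
$$\rho_i=\sum_\phi y_{i,\phi},\qquad (L_ig)(a)=\sum_\phi y_{i,\phi}\big(g(\phi(a_i),a_{-i})-g(a)\big),\qquad L=\sum_iL_i .$$
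By strong duality, it suffices to find, for every $y$, a distribution $\sigma$ with
$$\mathbb E_\sigma[\psi-L\psi]+\sum_i\big(\mathbb E_\sigma[L_iv_i]-\delta\rho_i\big)\le\min\psi+nH^2/\delta. \tag{1}$$

The matrix $L$ generates a continuous-time Markov chain on $\mathcal A$. Let $a^*$ minimize $\psi$, and take
$$\sigma=\int_0^\infty e^{-t}\,\mathbf 1_{a^*}^\top e^{tL}\,dt .$$
This is a distribution, and $\sigma(I-L)=\mathbf 1_{a^*}^\top$. So the first term of (1) equals $\min\psi$.

Players with $\rho_i=0$ contribute nothing to (1). For any other player, write $L_i=\rho_i(T_i-I)$ with $T_i$ stochastic. Let $p_j$ be the Poisson probabilities with mean $\rho_it$, and let $p_{-1}=0$. Then
$$e^{tL_i}L_i=\rho_i\sum_{j\ge0}(p_{j-1}-p_j)T_i^j .$$
By Cauchy–Schwarz,
$$\sum_j|p_{j-1}-p_j|=\sum_jp_j\Big|\frac{j}{\rho_it}-1\Big|\le\frac1{\sqrt{\rho_it}}.$$
The generators of different players act on different coordinates, so they commute. Their exponentials are stochastic. Hence $\|e^{tL}L_iv_i\|_\infty\le H\sqrt{\rho_i/t}$. Since $\int_0^\infty e^{-t}t^{-1/2}dt\le2$,
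$$\mathbb E_\sigma[L_iv_i]\le2H\sqrt{\rho_i}\le\delta\rho_i+H^2/\delta .$$
Summing over players gives (1). ∎

### A.2 Proof of Lemma 2

**Running Time.** The rounded probabilities share a denominator of polynomial bit length, and so do the input data. Each stage multiplies the common denominator of the values by these two numbers. Thus all values have polynomial bit length, and each of the $H|\mathcal S|$ LPs takes polynomial time.

**Incentives.** Stage payoffs satisfy $|u_i|\le H(1+K\Lambda)$. Rounding therefore changes each deviation gain, and the objective, by at most $\delta$. In particular, $\pi_h(s)$ is a $2\delta$-CE of its stage game.

Let $U_{i,h}=V_{i,h}-\sum_{k\in I_i}\lambda_kJ_{h,k}$. We claim that after any history ending at $(h,s)$, any deviation has priced continuation value at most $U_{i,h}(s)+2\delta(H+1-h)$.

This is trivial for $h=H+1$. At time $h\le H$, the recommendation $a\sim\pi_h(s)$ is independent of the past. The deviator's action $a_i'$ is a randomized function of $a_i$. By induction, its value is at most
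$$\mathbb E[u_i(a_i',a_{-i})]+2\delta(H-h)\le U_{i,h}(s)+2\delta(H+1-h).$$
Taking $h=1$ proves part 1, as $2H\delta=\epsilon/2$.

**Spending with Owned Budgets.** Player $i$'s safe deviation has priced value at least $-\sum_{k\in I_i}\lambda_kB_k$. By part 1 and $V_i\le H$,
$$\sum_{k\in I_i}\lambda_k\big(J_k^{\pi^\lambda}-B_k\big)\le H+\epsilon/2 .$$
Summing over players gives at most $2nH\le\Gamma$.

**Spending with Shared Budgets.** Apply Lemma 1 with $v_i=Q_i$ and $\psi=\lambda\cdot D$. Including the rounding error,
$$\lambda\cdot J_h(s)\le\min_a\Big[\lambda\cdot c_h(s,a)+\sum_{s'}P_h(s'\mid s,a)\,\lambda\cdot J_{h+1}(s')\Big]+\frac{nH^2}{\delta}+\delta .$$
By backward induction, $\lambda\cdot J^{\pi^\lambda}$ exceeds $\min_\pi\lambda\cdot J^\pi$ by at most $H(nH^2/\delta+\delta)\le\Gamma$. That minimum is at most $\lambda\cdot B$ by Assumption 1. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 3

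**Existence.** For every grid point, $\|e(\lambda)\|_\infty\le3H$, and Lemma 2 gives
$$\lambda\cdot e(\lambda)\le\Gamma-\epsilon\|\lambda\|_1. \tag{2}$$
For $x\in[0,\Lambda]^K$, let $p_x$ round each coordinate independently to an adjacent grid value while preserving its mean. The function $\tilde e(x)=\mathbb E_{p_x}[e(\lambda')]$ is continuous.

By Brouwer's theorem, some $x$ equals the projection of $x+\tilde e(x)$ onto $[0,\Lambda]^K$. At this point, $\tilde e_k(x)\ge0$ if $x_k>0$, and $\tilde e_k(x)\le0$ if $x_k<\Lambda$. Using (2),
$$0\le x\cdot\tilde e(x)\le\mathbb E_{p_x}[\lambda'\cdot e(\lambda')]+3HK\ell\le\Gamma+1-\epsilon\|x\|_1 .$$
Thus every $x_k<\Lambda$. It follows that $\tilde e(x)\le0$, with equality in each coordinate where $x_k>0$. So $p_x$ is a clearing mixture at the grid point obtained by rounding $x$ down.

**Equilibrium.** Let $\pi$ be the policy of a clearing mixture at $\lambda$. Condition (1) of Definition 1 is $\bar e\le0$.

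Let $\phi$ be a deviation of player $i$ with $J_k^{\phi\circ\pi}\le B_k+\epsilon$ for all $k\in I_i$. Conditioned on the seed $\lambda'$, Lemma 2 bounds its gain at prices $\lambda'$ by $\epsilon/2$. Changing the prices to $\lambda$ alters this gain by at most $2HK\ell=\epsilon/2$. Averaging over the seed,
$$V_i^{\phi\circ\pi}-V_i^\pi\le\epsilon+\sum_{k\in I_i}\lambda_k\big(J_k^{\phi\circ\pi}-J_k^\pi\big).$$
If $\lambda_k>0$, then $J_k^\pi=B_k+\epsilon$. So no term of the sum is positive. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 1

If $e(0)\le0$, the point mass at $0$ is a clearing mixture. Otherwise $e(0)>0$, while $e(\Lambda)<0$ by (2). Bisection maintains a left endpoint with positive excess and a right endpoint with nonpositive excess. The endpoints become adjacent after $O(\log(\Lambda/\ell))$ calls to Algorithm 1. The returned mixture satisfies (CLR), so Lemma 3 applies. ∎

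### C.2 Proof of Theorem 2

We have $\Lambda/\ell=O(nKH^5/\epsilon^3)$. Run Algorithm 1 at each of the $(\Lambda/\ell+1)^K$ grid points. At each point, (CLR) is a linear system in at most $3^K$ variables. By Lemma 3, one of these systems is feasible, and any solution gives an $\epsilon$-ECE. ∎

### C.3 Proof of Corollary 1

Round each realized cost down to a multiple of $\epsilon/H$. Let $\hat E_k$ be the event that the $k$th rounded cumulative cost ever exceeds $\tau_k$. On every trajectory,
$$E_k(\tau_k+\epsilon)\subseteq\hat E_k\subseteq E_k(\tau_k). \tag{3}$$
Add to the state the rounded cumulative costs and $K$ flags recording which $\hat E_k$ have occurred. This multiplies the number of states by $O(H^2/\epsilon)^K$. Define the new $k$th cost of a step as the probability that the step first raises flag $k$. Its expected total is $\mathbb P[\hat E_k]$.

Apply Theorem 2 to this game. Its proof lets deviators use any information about earlier steps, including the unrounded costs. By the right inclusion in (3), Assumption 1 carries over, and deviations obeying the original constraints remain admissible. The left inclusion gives the feasibility claim. ∎

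## D Proofs for Section 6

We describe games with unnormalized payoffs $u_i$ and costs $c_k$. Call $\sigma\in\Delta(\mathcal A)$ an *$\epsilon$-solution* if, for some known $\nu\in[0,\epsilon]$, it meets the budgets $B+\nu$, and no deviation meeting the deviator's budgets in $B+\nu$ gains more than $\epsilon$.

Suppose all payoffs and costs are at most $U\ge1$ in absolute value. Then an $\epsilon/(2U)$-ECE of the normalized game, averaged over its seed, is an $\epsilon$-solution. The same holds for the coarse versions. So it suffices to prove hardness for $\epsilon$-solutions.

**Observation 1 (Prices).** From an $\epsilon$-solution $\sigma$ with owned budgets, we can compute in polynomial time prices $\mu\ge0$ such that:

1. no deviation raises $\mathbb E[u_i-\sum_{k\in I_i}\mu_kc_k]$ by more than $\epsilon$;
2. $\mu_k(B_k+\nu-\mathbb E_\sigma[c_k])\le\epsilon$ for every $k$.

*Proof.* Player $i$'s best admissible deviation solves an LP over stochastic matrices $\phi$. The identity is feasible, and the value is at most $\mathbb E_\sigma[u_i]+\epsilon$. Let $(\mu_k)_{k\in I_i}$ be optimal multipliers for its budget constraints. By duality, for every $\phi$,
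$$(\text{priced gain of }\phi)+\sum_{k\in I_i}\mu_k\big(B_k+\nu-\mathbb E_\sigma[c_k]\big)\le\epsilon .$$
Every term of the sum is nonnegative, which gives part 1. Taking $\phi$ to be the identity gives part 2. ∎

### D.1 Proof of Lemma 4

**Circuit.** Name the inputs $t_0$ and $z_1$. Using $\max\{a,b\}=b+\max\{0,a-b\}$, write the circuit as
$$z_j=\max\{0,L_j(t_0,z_1,\dots,z_{j-1})\}\quad(2\le j\le N),\qquad f=O(t_0,z),$$
where $N\ge2$ and the maps $L_j$ and $O$ are affine. Let $W\ge2$ bound the sum of the absolute coefficients of each map, including its constant. On inputs in $[0,1]^2$, gate $j$ has value at most $W^j$, and $f$ is $W^{N+1}$-Lipschitz in $t_0$.

Let $m\ge1$ be least with $W^{N+1}2^{1-m}\le\eta$. Set $\gamma=1/(20W)$ and $\omega=4^{-m-2}$.

**Construction.** The polytope $Z$ consists of all nonnegative $w=(t_0,\dots,t_m,z_1,\dots,z_N)$ with
$$t_0\le1,\qquad\sum_{j\ge1}t_j\le m,\qquad z_1\le1,\qquad\sum_{j\ge2}z_j\le NW^N.$$
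It is a product of four simplices and has $4(m+1)N$ vertices. Set $t(w)=t_0$.

A checker action is a triple $y=(E,E',\chi)$, where:

- $E$ is zero, or one of the affine forms $t_j-2t_{j-1}$ and $t_j-2+2t_{j-1}$ for $j\in[m]$;
- $E'$ is zero, or one of the forms $L_j-z_j$;
- $\chi\in\{0,1\}$.

The payoff is
$$\Phi(w,y)=\frac1{16}\Big(t_0-\sum_{j=1}^m4^{-j}t_j+E(w)\Big)+\omega\sum_{j=1}^N\gamma^jz_j+\frac18\big(E'(w)-\chi z_1\big).$$

Let $x_1=\min\{\alpha,1\}$ and $x_2=\min\{\beta,1\}$. Let $v=\max_EE(w)\ge0$ and $q=t_0-\sum_{j\ge1}4^{-j}t_j+v$. Since $z_1\le1$, we have $(\beta-z_1)^+=(x_2-z_1)^++(\beta-1)^+$. So, up to an additive constant,
$$\bar\Psi(w)=\frac{q-2\alpha t_0}{16}+\omega\sum_j\gamma^jz_j+\frac18\Big(\max_{E'}E'(w)+(x_2-z_1)^+\Big). \tag{4}$$
Fix $w\in Z$, and let $\Delta=\bar\Psi(w)-\min_Z\bar\Psi$.

**Step 1: the gates are nearly correct.** Let $z^*$ be the true gate values on input $(t_0,x_2)$. Let $w^*\in Z$ be $w$ with $z$ replaced by $z^*$, and let $d=z-z^*$. Define residuals
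$$r_1=z_1-x_2,\qquad r_j=z_j-\max\{0,L_j(t_0,z)\}\quad(j\ge2),$$
and let $r^-=\max_j(-r_j)^+$. Because $z\ge0$, the last term of (4) is at least $r^-/8$ at $w$. It is zero at $w^*$.

We have $d_1=r_1$ and $|d_j-r_j|\le W\max_{i<j}|d_i|$. By induction,
$$|d_j-r_j|\le\sum_{i<j}W^{j-i}|r_i| .$$
In particular, $\|d\|_\infty\le W^N\sum_j|r_j|$. Since $\sum_{l\ge1}(\gamma W)^l=1/19$ and $\sum_j\gamma^j\le1/19$,
$$\sum_j\gamma^jd_j\ge\sum_j\gamma^jr_j-\frac1{19}\sum_j\gamma^j|r_j|\ge\frac{18}{19}\sum_j\gamma^j|r_j|-\frac2{19}r^- .$$
As $2\omega/19\le1/8$, we obtain
$$\Delta\ge\bar\Psi(w)-\bar\Psi(w^*)\ge\kappa_0\|d\|_\infty,\qquad\text{where }\kappa_0=\frac\omega2\Big(\frac\gamma W\Big)^N. \tag{5}$$

**Step 2: $q$ approximates a square.** We use Yarotsky's sawtooth expansion [20] in a relaxed linear form (cf. [4]). Let $T(u)=\min\{2u,2-2u\}$ and $g(u)=u(1-u)$. For $u\in[0,1]$ and $0\le u'\le T(u)$,
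$$\tfrac14\big(u'+g(u')\big)\le g(u). \tag{6}$$
Indeed, the left side increases in $u'$ on $[0,1]$, and equality holds at $u'=T(u)$.

Define $\hat t_0=t_0$ and $\hat t_j=\min\{t_j,T(\hat t_{j-1})\}\in[0,1]$. We have $t_j\le T(t_{j-1})+v$, and $T$ is $2$-Lipschitz. By induction, $0\le t_j-\hat t_j\le(2^j-1)v$. Iterating (6),
$$\sum_{j\ge1}4^{-j}t_j\le\sum_{j\ge1}4^{-j}\hat t_j+v\le g(t_0)+v .$$
Hence $q\ge t_0^2$ everywhere on $Z$. If $t_j=T(t_{j-1})$ for all $j$, then $v=0$ and (6) is tight at each step. In that case $q=t_0^2+4^{-m}g(t_m)\le t_0^2+4^{-m}$.

**Step 3: $t_0$ tracks the evaluator's price.** Let $w^\circ\in Z$ have first coordinate $x_1$, followed by its iterates under $T$ and the true gate values on $(x_1,x_2)$.

The last term of (4) vanishes at both $w^*$ and $w^\circ$, and the middle term lies in $[0,\omega]$ at both. Also, for $t_0\in[0,1]$,
$$(t_0^2-2\alpha t_0)-(x_1^2-2\alpha x_1)\ge(t_0-x_1)^2 .$$
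By (5) and Step 2,
$$\Delta\ge\bar\Psi(w^*)-\bar\Psi(w^\circ)\ge\frac{(t_0-x_1)^2-4^{-m}}{16}-\omega .$$
So $(t_0-x_1)^2\le16\Delta+2\cdot4^{-m}$. The inequality $|u|\le2^{m-1}u^2+2^{-m-1}$ then gives
$$|t_0-x_1|\le2^{m+3}\Delta+2^{1-m}.$$

**Conclusion.** Combining this bound with (5),
$$|O(w)-f(x_1,x_2)|\le W\|d\|_\infty+W^{N+1}|t_0-x_1|\le\eta+\Delta/\kappa,$$
where $1/\kappa=W/\kappa_0+2^{m+3}W^{N+1}$. All numbers used have polynomial bit length. ∎

### D.2 Proof of Theorem 3

Fix a linear circuit $F:[0,1]^2\to[0,1]^2$ and $\eta>0$. We will recover a point $x$ with $\|F(x)-x\|_\infty\le24\eta$.

Write $-k$ for the opponent of player $k\in\{1,2\}$. In part 1 let $f_k=F_k$, and in part 2 let $f_k(x)=F_k(x)-x_k$. Apply Lemma 4 to $f_k$, with $x_{-k}$ as the first input and $x_k$ as the second. This gives $(Z_k,Y_k,\Phi_k,O_k)$. Let $\kappa$ be the smaller of the two constants, and set
$$\epsilon=\min\{1/8,\ \eta,\ \kappa\eta/2\}.$$

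Player $k$'s action is $a_k=(w_k,y_k,o_k)$, where $w_k$ is a vertex of $Z_{-k}$, $y_k\in Y_k$, and $o_k\in\{0,1\}$. Thus $k$ checks gadget $k$ and evaluates gadget $-k$. Define
$$u_k^0=\Phi_k(w_{-k},y_k)-\Phi_{-k}(w_k,y_{-k}),\qquad c_k^0=-\tfrac18\big(t(w_k)+\chi(y_k)\big)\in[-\tfrac14,0].$$

The game for part 1 is
$$u_k=u_k^0+o_kO_k(w_{-k}),\qquad c_k=c_k^0+o_k,\qquad B_k=\tfrac12 .$$
Its budgets are uncoupled, and $o_k=0$ is always safe.

For part 2, let $R=1+\max_{k,w}|O_k(w)|/\eta$. The game is
$$u_k=u_k^0-2Ro_k+2Ro_{-k},\qquad c_k=c_k^0+O_k(w_{-k})/\eta-Ro_k,\qquad B_k=0 .$$
It is zero-sum, and $o_k=1$ is always safe.

In either game, let $\sigma$ be an $\epsilon$-solution, with prices $\mu$ from Observation 1. Define
$$x_k=\min\{\mu_k,1\},\qquad p_k=\mathbb P[o_k=1],\qquad \bar w_{-k}=\mathbb E[w_{-k}\mid a_k]\in Z_k .$$

**Claim 1.** $\mathbb E\,|O_k(\bar w_{-k})-f_k(x)|\le2\eta$.

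*Proof.* Let $\Psi$ be the function of Lemma 4 for gadget $k$, with $\alpha=\mu_{-k}$ and $\beta=\mu_k$.

If player $k$ changes only $y_k$, its priced payoff changes exactly as $\Psi(w_{-k},y_k)$ does. Let it best respond to $\bar w_{-k}$. Since $\Psi$ is affine in $w$,
$$\mathbb E[\bar\Psi(\bar w_{-k})]\le\mathbb E[\Psi(w_{-k},y_k)]+\epsilon .$$
If player $-k$ changes only $w_{-k}$, its priced payoff changes exactly as $-\Psi(w_{-k},y_k)$ does. Let it draw an independent random vertex whose mean minimizes $\bar\Psi$. Then
$$\mathbb E[\Psi(w_{-k},y_k)]\le\min\bar\Psi+\epsilon .$$
Hence $\mathbb E[\bar\Psi(\bar w_{-k})-\min\bar\Psi]\le2\epsilon\le\kappa\eta$. The claim follows from Lemma 4. ∎

**Proof of Part 1.** The component $o_k$ contributes $o_k(O_k(w_{-k})-\mu_k)$ to $k$'s priced payoff. Consider the deviations that always set $o_k=1$ and that always set $o_k=0$. By Observation 1 and Claim 1,
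$$(1-p_k)\big(F_k(x)-\mu_k\big)\le3\eta,\qquad p_k\big(\mu_k-F_k(x)\big)\le3\eta. \tag{7}$$

Feasibility gives $p_k\le\frac12+\frac14+\epsilon\le\frac78$. So $F_k(x)-\mu_k\le24\eta$.

For the other direction, if $p_k\ge1/4$, then (7) gives $\mu_k-F_k(x)\le12\eta$. If $p_k<1/4$, the budget has slack at least $1/4$. Observation 1 then gives $\mu_k\le4\epsilon\le F_k(x)+4\eta$.

Thus $|F_k(x)-\mu_k|\le24\eta$. Since $F_k(x)\le1$, also $|F_k(x)-x_k|\le24\eta$.

**Proof of Part 2.** Let $\sigma'$ be a coarse $\epsilon/2$-solution, and let $\sigma$ be the product of its marginals. We first show that $\sigma$ is an $\epsilon$-solution.

Each cost is a function of $a_1$ plus a function of $a_2$, so $\sigma$ and $\sigma'$ have the same expected costs. Either player can therefore move from $\sigma'$ to $\sigma$ by an admissible coarse deviation. Neither gains more than $\epsilon/2$ from this move. As the game is zero-sum, neither loses more than $\epsilon/2$. Finally, every deviation from the product $\sigma$ has the same outcome as some coarse deviation from $\sigma'$. So $\sigma$ is an $\epsilon$-solution.

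Let $\bar O_k=\mathbb E[O_k(w_{-k})]$. By Claim 1, $|\bar O_k-f_k(x)|\le2\eta$.

For the upper bound, if $\mu_k\ge1$, then $x_k=1$ and $f_k(x)\le0$. If $\mu_k<1$, always setting $o_k=0$ has priced gain $(2-\mu_k)Rp_k$, so $Rp_k\le\epsilon$. Feasibility then gives $\bar O_k/\eta\le\frac14+2\epsilon\le1$. Hence $f_k(x)\le3\eta$.

For the lower bound, if $\mu_k\le\epsilon$, then $f_k(x)\ge-x_k\ge-\eta$. If $\mu_k>\epsilon$, Observation 1 shows that the budget has slack at most $1$. So $\bar O_k/\eta\ge\mathbb E[c_k]\ge-1$, and $f_k(x)\ge-3\eta$.

Thus $\|F(x)-x\|_\infty\le3\eta$. ∎

### D.3 Proof of Theorem 4

Given $M\in[0,1]^{d\times d}$, it is PPAD-hard to find $q\in\Delta([d])$ with
$$\max_k(Mq)_k-q^\top Mq\le1/\mathrm{poly}(d).$$
This is the theorem of [9], after the standard symmetrization of a bimatrix game.

**Construction.** Player 1 chooses $a\in[d]$, and player 2 chooses $b=(y,o)\in[d]^2$. The payoffs are
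$$u_1=\mathbf 1[a=y],\qquad u_2=\mathbf 1[a=o]-\mathbf 1[a=y]+M_{o,a}.$$
Player 2 owns $d$ budgets, with costs $c_k=\mathbf 1[y=k]-\mathbf 1[o=k]$ and $B_k=0$. They are uncoupled, and any action with $y=o$ is safe.

Let $\sigma$ be an $\epsilon$-solution with $\epsilon\le1/(4d)$, and take prices $\mu$ from Observation 1. Player 2's priced payoff is
$$-\big(\mathbf 1[a=y]+\mu_y\big)+\big(\mathbf 1[a=o]+M_{o,a}+\mu_o\big).$$
Compute the number $\tau$ for which $q_k=(\tau-\mu_k)^+$ sums to one. We show that $q$ solves the symmetric game.

**Removing Correlation.** For $q'\in\Delta([d])$, let $g(q')=\min_k(q'_k+\mu_k)$. Then $g(q)=\tau$. If $q'\ne q$, some $k$ has $q_k-q'_k\ge\|q-q'\|_1/(2d)$. This $k$ lies in the support of $q$, so $q_k+\mu_k=\tau$. Therefore
$$g(q')\le\tau-\|q-q'\|_1/(2d).$$

Let $q^b$ be the law of $a$ given $b$. Player 1 may deviate to $q$, and player 2 may optimize $y$ given $b$. These two deviations give
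$$\tau-\epsilon\le\mathbb E[q_y+\mu_y]-\epsilon\le\mathbb E\big[\mathbf 1[a=y]+\mu_y\big]\le\mathbb E[g(q^b)]+\epsilon .$$
Hence
$$\mathbb E\|q^b-q\|_1\le4d\epsilon. \tag{8}$$

**Best Responses.** Let $v_k=q_k+\mu_k+(Mq)_k$. Then $v_k\ge\tau+(Mq)_k$, with equality on the support of $q$. Player 2 may always set $o$ to a maximizer of $v$. By (8),
$$\sum_k\mathbb P[o=k]\,\big(\max_jv_j-v_k\big)\le\epsilon+8d\epsilon\le9d\epsilon. \tag{9}$$

Let $\bar y$ be the law of $y$. Player 1 may always play its most likely value. By (8) again, $\max_j\bar y_j\le q\cdot\bar y+5d\epsilon$. Since $\max_j\bar y_j\ge1/d$, the indices with $\bar y_k<1/(2d)$ carry $q$-mass at most $10d^2\epsilon$.

For every other index $k$ in the support of $q$, feasibility gives $\mathbb P[o=k]\ge1/(2d)-\epsilon\ge1/(4d)$. By (9),
$$\max_j(Mq)_j-(Mq)_k\le\max_jv_j-v_k\le36d^2\epsilon .$$
Averaging over $k\sim q$ yields $\max_j(Mq)_j-q^\top Mq\le46d^2\epsilon$. An inverse-polynomial $\epsilon$ therefore suffices, and normalizing the payoffs changes it only by a constant factor. ∎
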